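# The Exact Price of Slicing at Sample Percentiles in the Mean Variance Test of Independence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cui and Zhong proposed testing the independence of two continuous variables by cutting one of them at its sample percentiles and applying the mean variance (MV) test. They left the choice of the number of slices, and the resulting power, open. We study the alternatives that suit this proposal best. Both marginals are continuous and unknown, $X$ depends on $Y$ only through $K$ equiprobable percentile classes, and the MV index is at least $\theta\sqrt{K/45}/n$, where $K\to\infty$ and $K\log n=o(n)$. If $K$ is known and $K=o(\sqrt n)$, the MV test is asymptotically minimax, with worst-case power $\Phi(\theta-z_\alpha)$. If $K/\sqrt n\to\infty$, then even with $K$ known no test has limiting worst-case power above $\Phi(3^{-1/4}\theta-z_\alpha)$. The same bound holds if $K$ is only known to lie in a window of diverging length $o(K)$. An explicit distribution-free rank test attains the bound. In these last two regimes, and for $K=o(n^{2/3})$, the MV test with any nonrandom, diverging number $o(n^{2/3})$ of slices has limiting worst-case power at most $\Phi(\sqrt2\,\theta/3-z_\alpha)$.

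## 1. Introduction

Grouping is a simple way to test whether two continuous variables are independent. One variable is cut into classes, and the distributions of the other are compared across the classes. Since the marginal distributions are rarely known, the cuts are usually placed at sample percentiles. It is natural to ask how much power this costs, and how much of the loss another test could recover.

Cui, Li and Zhong (2015) introduced the mean variance (MV) index of a continuous variable given a categorical one. Cui and Zhong (2018) based a test on it, with a statistic of the $K$-sample Cramér–von Mises type of Kiefer (1959), and proved its asymptotic normality for a slowly growing number of classes. In their Section 5 they suggested applying it to two continuous variables by slicing at percentiles, and asked for the optimal number of slices and the associated power. The sliced independence test of Zhang, Chen and Zhu (2022) is closely related, as are the rank tests of Chatterjee (2021) and Lin and Han (2023). Jiang, Ye and Liu (2015) and Heller et al. (2016) optimize or aggregate over partitions.

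Two classical results suggest that slicing should be harmless. With a fixed number of cells, estimating the cell boundaries does not change the limit laws of chi-square statistics (Moore and Spruill, 1975). With many known cells, quadratic statistics are asymptotically minimax, constants included (Ermakov, 1998; Ingster and Suslina, 2003). To our knowledge, the best attainable power has not been determined when the cells are numerous and their boundaries are unknown.

In this paper we determine it for alternatives under which $X$ depends on $Y$ only through $K$ equiprobable percentile classes, with $K\to\infty$ and $K\log n=o(n)$.

(1) For known $K=o(\sqrt n)$, slicing costs nothing and the MV test cannot be improved in the minimax sense.

(2) If $K/\sqrt n\to\infty$, or if $K$ is uncertain within a window of diverging length $o(K)$, every test needs an MV index larger by the factor $3^{1/4}$ to guarantee the same power. A rank test with weights of alternating sign attains this factor.

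(3) In the regimes of (2), with $K=o(n^{2/3})$, the MV test needs an index larger by a factor of at least $3$ if it uses $(1+o(1))K$ slices. The factor is at least $3/\sqrt2$ for every nonrandom, diverging number $o(n^{2/3})$ of slices.

Section 2 sets up the problem and Section 3 states the theorems. Section 4 compares the limiting powers numerically, and Section 5 discusses the scope of the results. All proofs are in the Appendix.

## 2. Mean Variance Index and Percentile Classes

Let $(X_i,Y_i)$, $i=1,\dots,n$, be independent copies of $(X,Y)$, whose marginal distribution functions $F$ and $G$ are continuous and unknown. The null hypothesis $H_0$ is that $X$ and $Y$ are independent. The percentile class $Y^{(K)}=\lceil KG(Y)\rceil$ is uniform on $\{1,\dots,K\}$. If $F_r$ is the distribution function of $X$ given $Y^{(K)}=r$, the MV index is
$$
MV(X|Y^{(K)})=\frac1K\sum_{r=1}^K\int(F_r-F)^2\,dF .
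$$
Fix $\theta>0$. Let $\mathcal P_K(\theta)$ be the set of laws with continuous marginals under which the conditional law of $X$ given $Y$ depends only on $Y^{(K)}$, and
$$
n\,MV(X|Y^{(K)})\ge\theta\sqrt{K/45}.\tag{2.1}
$$
For these laws nothing is lost by replacing $Y$ with $Y^{(K)}$.

The number of classes is known to lie in $\{N,\dots,N+m\}$, where $N$ and $m\ge0$ depend on $n$. Throughout the paper,
$$
N\to\infty,\qquad N\log n=o(n),\qquad m=o(N).\tag{2.2}
$$
The case $m=0$ means that $K$ is known. A sequence of possibly randomized tests $\varphi_n$ has *asymptotic level* $\alpha\in(0,1)$ if $\limsup_n\sup_{H_0}E\varphi_n\le\alpha$. Its worst-case power is
$$
\beta_n(\varphi_n)=\min_{N\le K\le N+m}\ \inf_{P\in\mathcal P_K(\theta)}E_P\varphi_n .
$$
We write $\Phi$ for the standard normal distribution function and $z_\alpha=\Phi^{-1}(1-\alpha)$.

Let $X_{[i]}$ be the $X$-value paired with the $i$th smallest $Y$, and let $\hat F$ be the empirical distribution function of the $X_i$. For a symmetric $n\times n$ matrix $B$, define the rank statistic
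$$
T(B)=\sum_{i,j=1}^nB_{ij}\int\big[I\{X_{[i]}\le x\}-\hat F(x)\big]\big[I\{X_{[j]}\le x\}-\hat F(x)\big]\,d\hat F(x).\tag{2.3}
$$
To form $L$ slices, assign the index $i$ to slice $\lceil iL/n\rceil$. Let $P_L$ be the orthogonal projection onto the vectors that are constant on slices. Then $T(P_L)$ is the statistic of Cui and Zhong (2018) for the sliced data. Their test, denoted by $\varphi^{MV}_L$, rejects when
$$
T(P_L)>(L-1)/6+z_\alpha\sqrt{(L-1)/45}.
$$

## 3. Main Results

We distinguish three regimes.

- **(C1)** $m=0$ and $N/\sqrt n\to0$.
- **(C2)** $N/\sqrt n\to\infty$. The case $m=0$ is allowed.
- **(C3)** $m\to\infty$, however slowly.

### 3.1 A Lower Bound for All Tests

**Theorem 3.1.** *Assume (2.2) and either (C2) or (C3). Every sequence of tests with asymptotic level $\alpha$ satisfies*
$$
\limsup_{n\to\infty}\beta_n(\varphi_n)\le\Phi\big(3^{-1/4}\theta-z_\alpha\big).
$$

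The theorem is not restricted to rank tests. It covers data-driven numbers of slices, data-driven cut points and any aggregation over partitions.

Under (C2), the error of an estimated percentile exceeds the width of a class. Under (C3), the grids for different admissible $K$ drift apart by many class widths. In both cases the local position of the grid is unknown, and the theorem quantifies the effect.

### 3.2 A Rank Test That Attains the Bound

Let $\Lambda(v)=(1-|v|)_+$, and put
$$
\rho=\sqrt3-2,\qquad w(v)=\sum_{k\in\mathbb Z}\rho^{|k|}\Lambda(v-k).
$$
Up to a constant factor, $w$ is the classical dual of the linear B-spline (Chui and Wang, 1992). The integral $\int\Lambda(v)\Lambda(v-k)\,dv$ equals $2/3$, $1/6$ or $0$ according as $|k|=0$, $|k|=1$ or $|k|\ge2$. Since $\rho^2+4\rho+1=0$, it follows that
$$
\int w(v)\Lambda(v-k)\,dv=3^{-1/2}I\{k=0\},\qquad\int w(v)^2\,dv=3^{-1/2}.\tag{3.1}
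$$
Define
$$
B^*_{ij}=\frac Nn\,w\Big(\frac{N(i-j)}n\Big)I\{i\ne j\},\qquad S_n=\frac{3^{1/4}\,T(B^*)}{\sqrt{N/45}},
$$
and let $\varphi_n^*$ reject when $S_n>z_\alpha$. This test does not depend on $\theta$ or $m$.

**Theorem 3.2.** *Assume (2.2). Under $H_0$, the law of $S_n$ does not depend on $F$ or $G$ and converges to $N(0,1)$. Moreover,*
$$
\liminf_{n\to\infty}\beta_n(\varphi_n^*)\ge\Phi\big(3^{-1/4}\theta-z_\alpha\big).
$$
*Hence, under (C2) or (C3), the limiting minimax power is exactly $\Phi(3^{-1/4}\theta-z_\alpha)$.*

**Remark.** The constant can be explained as follows. Suppose the class effects are random, with correlation $a_k$ at lag $k$ and $a_0=1$. Averaging over the position of the grid, as for the averaged shifted histogram of Scott (1985), leaves the correlation function $\sum_ka_k\Lambda(v-k)$. By (3.1) and the Cauchy–Schwarz inequality, its $L^2$ norm is at least $3^{-1/4}$, with equality for $a_k=\rho^{|k|}$. Thus $w$ describes both the least favorable alternative and the best test.

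### 3.3 Power of the MV Test

Define
$$
e(c)=\frac{c^{3/2}}3\ \ (0\le c\le1),\qquad e(c)=\frac1{\sqrt c}\Big(1-\frac2{3c}\Big)\ \ (1\le c<\infty),\qquad e(\infty)=0 .
$$
Then $e(1)=1/3$ and $\max_ce(c)=e(2)=\sqrt2/3$.

**Theorem 3.3.** *Assume (2.2).*

*(i) Under (C1), $\varphi_N^{MV}$ has asymptotic level $\alpha$ and $\beta_n(\varphi_N^{MV})\to\Phi(\theta-z_\alpha)$. No sequence of tests with asymptotic level $\alpha$ has a larger $\limsup\beta_n$.*

*(ii) Assume (C2) or (C3), and $N=o(n^{2/3})$. Let $L\to\infty$ be nonrandom, with $L=o(n^{2/3})$ and $L/N\to c\in[0,\infty]$. Then*
$$
\limsup_{n\to\infty}\beta_n(\varphi_L^{MV})\le\Phi\big(e(c)\theta-z_\alpha\big).
$$

By passing to subsequences, the bound $\Phi(\sqrt2\,\theta/3-z_\alpha)$ holds in (ii) whether or not $L/N$ converges. So no such choice of $L$ makes the MV test minimax.

## 4. Numerical Comparison

The table evaluates the limits in Section 3 at $\alpha=0.05$. The entries are values of the formulas, not simulation results. The last two rows assume the conditions of Theorem 3.3(ii).

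| Regime | Test | Factor of $\theta$ | $\theta=2$ | $\theta=3$ | $\theta=4$ |
|---|---|---|---|---|---|
| (C1) | MV with $N$ slices (minimax) | $1$ | 0.64 | 0.91 | 0.99 |
| (C2), (C3) | $\varphi_n^*$ (minimax) | $0.760$ | 0.45 | 0.74 | 0.92 |
| (C2), (C3) | MV with any $L$ (upper bound) | $0.471$ | 0.24 | 0.41 | 0.60 |
| (C2), (C3) | MV with $N$ slices (upper bound) | $0.333$ | 0.16 | 0.26 | 0.38 |

To match the worst-case power of $\varphi_n^*$ in these regimes, the MV test with $N$ slices needs an index at least $3^{3/4}\approx2.28$ times as large.

## 5. Discussions

For equiprobable percentile classes, slicing at sample percentiles is minimax when $K$ is known and $K=o(\sqrt n)$. Under (C2) or (C3) a loss of $3^{1/4}$ is unavoidable, and a single rank test loses no more than that.

Three cases are not settled here. The first is the transition between the regimes, for example $m=0$ with $N$ of order $\sqrt n$. The second is that of classes of bounded size, which (2.2) excludes. The third is that of a $K$ not known even to first order. The lower bound then persists, because the alternative only becomes larger, but we do not claim that it is sharp.

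## 6. Appendix: Proofs of Theorems

Below, $C$ denotes constants that do not depend on $n$. We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_2$ for the $L^2$ norm of a random variable. Let $\phi_j(x)=\sqrt2\cos(\pi jx)$ and $\lambda_j=(\pi j)^{-2}$. The kernel
$$
h(u,v)=\int_0^1\big[I\{u\le x\}-x\big]\big[I\{v\le x\}-x\big]dx=\sum_{j\ge1}\lambda_j\phi_j(u)\phi_j(v)
$$
is bounded and integrates to zero in each argument, and $\iint h^2=\sum_j\lambda_j^2=1/90$.

If $na_n/\log n\to\infty$, then $n$ independent uniform variables on $[0,1]$ satisfy
$$
\#\{\text{points in }D\}=(1+o_p(1))\,n|D|\quad\text{uniformly over intervals }D\subset[0,1]\text{ with }|D|\ge a_n.\tag{A.1}
$$
This follows from Bernstein's inequality and a union bound over the intervals with endpoints in $n^{-1}\mathbb Z$. When we condition on the $Y_i$, we work on an event of probability tending to one on which such $o_p(1)$ terms are bounded by a fixed null sequence.

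We use symmetric matrices that satisfy, for some $1\le L\le n$,
$$
\max_i\sum_j|B_{ij}|\le C,\qquad\max_{i,j}|B_{ij}|\le CL/n.\tag{A.2}
$$
Both $P_L$ and $B^*$ (with $L=N$) do so. Let $\Pi$ be the projection that subtracts from a vector the mean of its coordinates.

**Lemma A.1.** *Let $X_{[1]},\dots,X_{[n]}$ be independent with continuous distribution functions $F_{[1]},\dots,F_{[n]}$, and let $B$ satisfy (A.2). Put $\bar F=n^{-1}\sum_iF_{[i]}$, $U_i=F_{[i]}(X_{[i]})$, $\delta=(F_{[i]}-\bar F)_{i\le n}$, $A=\Pi B\Pi$, and*
$$
\mu=\int\|\delta\|^2d\bar F,\qquad\nu=\int\|A\delta\|^2d\bar F,\qquad d=\max_i|B_{ii}| .
$$
*Then $\nu\le C\mu$, and*
$$
T(B)=\frac{\operatorname{tr}B}6+\int\delta^\top B\delta\,d\bar F+\sum_{i\ne j}B_{ij}h(U_i,U_j)+R,
$$
*where*
$$
\|R\|_2\le C\Big\{1+\sqrt\nu+\sqrt L\,(\mu/n)^{1/4}+d\sqrt{n(1+\mu)}\Big\}.
$$

**Proof of Lemma A.1.** Applying $\bar F$ to the data preserves the ranks almost surely, so we may assume $\bar F(x)=x$ on $[0,1]$. The entries of $A-B$ are $O(1/n)$. Hence $A$ satisfies (A.2) and has bounded operator norm, which gives $\nu\le C\mu$. Also $\sum_jA_{ij}^2\le CL/n$ and $|A_{ii}|\le d+C/n$.

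Put $I_i(x)=I\{X_{[i]}\le x\}$ and $\xi_i=I_i-F_{[i]}$. Then $T(B)=\int V\,d\hat F$, where
$$
V=\sum_{i,j}A_{ij}I_iI_j=\delta^\top B\delta+2\,\xi^\top A\delta+\sum_iA_{ii}\xi_i^2+\sum_{i\ne j}A_{ij}\xi_i\xi_j.\tag{A.3}
$$

First we bound $\Delta=\int V\,d(\hat F-\bar F)$. Let $V_k$ be $V$ with $X_{[k]}$ replaced by an independent copy $X'_{[k]}$. The difference $V-V_k$ is a linear combination of indicators of half-lines, and its absolute coefficients sum to at most $C$. Therefore
$$
|E\Delta|=\Big|n^{-1}\sum_kE\,(V-V_k)(X_{[k]})\Big|\le C .
$$
The same replacement changes $\Delta$ by
$$
\int(V-V_k)\,d(\hat F-\bar F)+n^{-1}\big\{V_k(X_{[k]})-V_k(X'_{[k]})\big\}.
$$
The integral is at most $C\sup|\hat F-\bar F|$ in absolute value, and $E\sup|\hat F-\bar F|^2\le C/n$ by symmetrization and Doob's inequality. Each of the two values of $V_k$ has second moment at most $C+2\int EV(x)^2\,dF_{[k]}(x)$. The Efron–Stein inequality thus gives
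$$
\operatorname{Var}\Delta\le C+Cn^{-1}\int_0^1EV(x)^2\,dx .
$$
By (A.3) and $(\delta^\top B\delta)^2=(\delta^\top A\delta)^2\le n\|A\delta\|^2$, we have $EV^2\le C(n\|A\delta\|^2+n^2d^2+L)$. Hence $\|\Delta\|_2\le C(1+\sqrt\nu+d\sqrt n)$.

Next we integrate (A.3) over $[0,1]$. The second term has $L^2$ norm at most $C\sqrt\nu$. The third has standard deviation at most $C(1+d\sqrt n)$. Since $|E\xi_i(x)^2-x(1-x)|\le|\delta_i(x)|$ and $\mu\le n$, its mean is within $C(1+d\sqrt{n\mu})$ of $\operatorname{tr}B/6$.

For the fourth term, put $\xi_i^0(x)=I\{U_i\le x\}-x$, so that $E(\xi_i-\xi_i^0)^2\le|\delta_i|$. The variables $\xi_i\xi_j-\xi_i^0\xi_j^0$ are centered and uncorrelated for distinct pairs $\{i,j\}$. So replacing $\xi$ by $\xi^0$ causes a mean squared error of at most
$$
C\sum_{i,j}A_{ij}^2\int_0^1|\delta_i|\,dx\le CL\sqrt{\mu/n}.
$$
The resulting sum is $\sum_{i\ne j}A_{ij}h(U_i,U_j)$. Replacing $A$ by $B$ in it costs $O(1)$ in $L^2$. ∎

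**Lemma A.2.** *Let $U_i$ be independent uniform variables, and let $g$ be a bounded symmetric kernel with $\int_0^1g(u,v)\,dv=0$ for all $u$. Suppose that $B=B_n$ satisfies (A.2), $L\to\infty$, and $L^{-1}\sum_{i\ne j}B_{ij}^2\to\gamma$. Then*
$$
Q=L^{-1/2}\sum_{i\ne j}B_{ij}\,g(U_i,U_j)\overset{d}{\longrightarrow}N\Big(0,\ 2\gamma\iint g^2\Big).
$$

**Proof of Lemma A.2.** The variance converges to the stated value, which we may assume is positive. Theorem 2.1 of de Jong (1987) concerns sums $Q=\sum_{i<j}Q_{ij}(U_i,U_j)$ whose terms have zero conditional mean given either argument. It states that $Q/\|Q\|_2$ is asymptotically standard normal if $\max_i\sum_jEQ_{ij}^2=o(EQ^2)$ and $EQ^4/(EQ^2)^2\to3$. Here $\max_i\sum_jEQ_{ij}^2\le C/n$.

Expand $EQ^4$ over multigraphs with four edges. Those with a vertex of degree one contribute zero. The remaining disconnected ones consist of two disjoint double edges, and contribute $3(EQ^2)^2+O(1/n)$. A remaining connected one has $k\le4$ vertices. Apply the row-sum bound along a spanning tree and the entry bound to the other $5-k$ edges. The total contribution is at most $CL^{-2}n(L/n)^{5-k}\le C/L$. ∎

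**Proof of Theorem 3.1.** We use the mixture method (Ingster and Suslina, 2003), randomizing both the class effects and the position of the grid. Fix $\theta'>\theta$ and positive integers $J,b,M$.

*Step 1: the alternatives.* Put $s(y)=2\min(y,1-y)$ under (C2), and $s(y)=y$ otherwise. In both cases $s$ preserves Lebesgue measure on $[0,1]$. For $l=1,\dots,M$, let
$$
\psi_l(y)=Ny+lb\,s(y),\qquad K_l=\psi_l(1),\qquad G_l=\psi_l/K_l .
$$
For large $n$, we have $N\le K_l\le N+m$, and $G_l$ is a continuous distribution function on $[0,1]$. If $Y\sim G_l$, then $Y^{(K_l)}=\lceil\psi_l(Y)\rceil$.

When $s(y)=y$, $G_l$ is uniform. Under (C2), its chi-square divergence from the uniform law is $(2lb/N)^2=o(1/n)$. So, for any conditional law of $X$ given $Y$, replacing $G_l$ by the uniform law changes the law of the sample by $o(1)$ in total variation, uniformly in that conditional law.

Divide the positive integers into consecutive blocks of length $b$. Independently for each block and each $j\le J$, let the signs $\zeta_{rj}$, with $r$ in the block, form a stationary $\pm1$ Markov chain that changes sign with probability $(1-\rho)/2$. Within a block, $E\zeta_{rj}\zeta_{r'j}=\rho^{|r-r'|}$. Put
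$$
g_r=\sum_{j\le J}\sqrt{\lambda_j}\,\zeta_{rj}\phi_j,\qquad\kappa_J=\sum_{j\le J}\lambda_j^2,\qquad\epsilon^2=\frac{\theta'\sqrt{N/45}}{n\kappa_J}.
$$
Let $Y\sim G_l$. Given $Y=y$, let $X$ have density $1+\epsilon g_{\lceil\psi_l(y)\rceil}$ on $[0,1]$, which is positive for large $n$. Then
$$
F_r(x)=x+\epsilon\sum_{j\le J}\lambda_j\zeta_{rj}\sqrt2\sin(\pi jx),\qquad dF=(1+O(\epsilon))\,dx .
$$
With $\bar\zeta_j=K_l^{-1}\sum_{r\le K_l}\zeta_{rj}$, this gives
$$
MV(X|Y^{(K_l)})=(1+O(\epsilon))\,\epsilon^2\sum_{j\le J}\lambda_j^2(1-\bar\zeta_j^2).
$$
Since $\bar\zeta_j\to0$ in probability, this law belongs to $\mathcal P_{K_l}(\theta)$ with probability tending to one.

Let $E_0$ refer to sampling from the uniform law on $[0,1]^2$, which satisfies $H_0$. We have shown that
$$
\beta_n(\varphi_n)\le E_0(\varphi_n\bar{\mathcal L})+o(1),\tag{A.4}
$$
where
$$
\bar{\mathcal L}=\frac1M\sum_{l=1}^M\mathcal L_l,\qquad\mathcal L_l=E_\zeta\prod_{i=1}^n\big\{1+\epsilon g_{\lceil\psi_l(Y_i)\rceil}(X_i)\big\}.
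$$

*Step 2: expansion of the likelihood ratios.* Work under the uniform law and condition on the $Y_i$. The ratio $\mathcal L_l$ factorizes over $O(N)$ blocks. By (A.1), each block contains $O(n/N)$ observations.

Expand the factor of block $t$ over the subsets $S$ of its observations. The term for $S$ is bounded by $(C\epsilon)^{|S|}$, and it vanishes for odd $|S|$ by the symmetry $\zeta\mapsto-\zeta$. Distinct terms are orthogonal, because each $g_r$ integrates to zero. So the factor equals $1+q_t+e_t$, where $q_t$ collects the terms with $|S|=2$ and $e_t$ those with $|S|\ge4$.

The pairs $(q_t,e_t)$ are independent and centered. Since $n\epsilon^2/N=O(N^{-1/2})$,
$$
Ee_t^2\le\sum_{k\ge4}\frac{(Cn\epsilon^2/N)^k}{k!}=O(N^{-2}),\qquad Eq_t^4\le C(n\epsilon^2/N)^4=O(N^{-2}).
$$
The second bound holds because a nonzero term of $Eq_t^4$ involves at most four observations. It follows that $\sum_te_t$, $\sum_te_t^2$, $\max_t|q_t|$ and $\sum_t(q_t^2-Eq_t^2)$ are $o_p(1)$, while $\sum_tEq_t^2=O(1)$. Expanding the logarithm yields
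$$
\log\mathcal L_l=W_l-\tfrac12\operatorname{Var}(W_l\mid Y_1,\dots,Y_n)+o_p(1),\tag{A.5}
$$
where
$$
W_l=\sum_tq_t=\frac{\epsilon^2}2\sum_{i\ne i'}\Gamma_l(Y_i,Y_{i'})\,h_J(X_i,X_{i'}).
$$
Here $h_J(x,x')=\sum_{j\le J}\lambda_j\phi_j(x)\phi_j(x')$ and $\Gamma_l(y,y')=\Gamma(\psi_l(y),\psi_l(y'))$, with
$$
\Gamma(u,u')=\rho^{|\lceil u\rceil-\lceil u'\rceil|}\,I\{\lceil u/b\rceil=\lceil u'/b\rceil\}.
$$

*Step 3: the covariances.* The conditional covariance of $W_k$ and $W_l$ is
$$
\frac{\theta'^2}{90\kappa_J}\cdot\frac N{n^2}\sum_{i\ne i'}(\Gamma_k\Gamma_l)(Y_i,Y_{i'}).
$$
The kernels $\Gamma_l$ are bounded and vanish when $|y-y'|>2b/N$. So the second factor has variance $O(1/n+N/n^2)$, and it equals $N\iint\Gamma_k\Gamma_l+o_p(1)$.

Let $y$ be uniform on $[0,1]$ and $k\ne l$. For integers $(a,a')\ne(0,0)$, the corresponding Fourier coefficient of $(\psi_k(y),\psi_l(y))$ modulo $b$ is
$$
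\int_0^1\exp\big(2\pi\mathrm i\{(a+a')Ny/b+(ak+a'l)s(y)\}\big)\,dy .
$$
If $a+a'\ne0$, it tends to zero by the Riemann–Lebesgue lemma. If $a'=-a$, it equals zero because $s(y)$ is uniform. Thus the pair is asymptotically uniform on $[0,b)^2$.

Substitute $y'=y+v/N$, so that $\psi_l(y')=\psi_l(y)+v+O(1/N)$ for $|v|\le2b$. The function $\Gamma(u,u+v)$ is bounded, almost everywhere continuous, and $b$-periodic in $u$. Dominated convergence therefore gives
$$
N\iint\Gamma_k\Gamma_l\to\gamma_b=\int\bar\Gamma(v)^2\,dv\quad(k\ne l),\qquad N\iint\Gamma_l^2\to\gamma_b'=\int\frac1b\int_0^b\Gamma(u,u+v)^2\,du\,dv,
$$
where
$$
\bar\Gamma(v)=\frac1b\int_0^b\Gamma(u,u+v)\,du=\sum_{|p|<b}\Big(1-\frac{|p|}b\Big)\rho^{|p|}\Lambda(v-p).
$$
Jensen's inequality gives $\gamma_b'\ge\gamma_b$. As $b\to\infty$, $\bar\Gamma\to w$ in $L^2$, so $\gamma_b\to3^{-1/2}$ by (3.1).

*Step 4: the power bound.* By (A.1), any fixed linear combination of the matrices $\big(Nn^{-1}\Gamma_l(Y_i,Y_{i'})\big)_{i,i'}$ satisfies (A.2) with $L=N$. Lemma A.2, the Cramér–Wold device and (A.5) then show that
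$$
\bar{\mathcal L}\overset{d}{\longrightarrow}e^{\tau Z_0-\tau^2/2}\cdot\frac1M\sum_{l=1}^Me^{\sigma Z_l-\sigma^2/2},\qquad\tau^2=\frac{\theta'^2\gamma_b}{90\kappa_J},\quad\sigma^2=\frac{\theta'^2(\gamma_b'-\gamma_b)}{90\kappa_J}.
$$
Here $Z_0,\dots,Z_M$ are independent standard normal variables. Since $E_0\bar{\mathcal L}=1$, for each $x>0$ we have
$$
E_0(\varphi_n\bar{\mathcal L})\le xE_0\varphi_n+1-E_0\min(\bar{\mathcal L},x).
$$
Insert this in (A.4), and let $n\to\infty$ and then $M\to\infty$. The average over $l$ tends to one by the law of large numbers. With $x=e^{\tau z_\alpha-\tau^2/2}$, we obtain
$$
\limsup_n\beta_n(\varphi_n)\le x\alpha+E\big(e^{\tau Z_0-\tau^2/2}-x\big)_+=\Phi(\tau-z_\alpha).
$$
Finally, let $J,b\to\infty$ and $\theta'\downarrow\theta$, so that $\tau\to3^{-1/4}\theta$. ∎

**Proof of Theorem 3.2.** By Riemann approximation and (3.1), $N^{-1}\sum_{i\ne j}(B_{ij}^*)^2\to3^{-1/2}$. Lemma A.2 then gives
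$$
Z_n:=\frac{3^{1/4}}{\sqrt{N/45}}\sum_{i\ne j}B_{ij}^*h(U_i,U_j)\overset{d}{\longrightarrow}N(0,1).
$$
Under $H_0$, the ranks of the $X_{[i]}$ form a uniform random permutation. Lemma A.1 with $\mu=d=0$ gives $S_n=Z_n+o_p(1)$. This proves the first assertion.

Now take any sequence of laws in $\mathcal P_K(\theta)$ with $N\le K\le N+m$, and condition on the $Y_i$. Class $r$ occupies a set $D_r$ of consecutive indices, on which $F_{[i]}=F_r$. By (A.1), applied to the $G(Y_i)$, we have $|D_r|=(1+o(1))n/N$ uniformly in $r$. Consequently $d\bar F=(1+o(1))\,dF$, and
$$
\mu=\frac1{2n}\sum_{r,r'}|D_r||D_{r'}|\int(F_r-F_{r'})^2\,d\bar F=(1+o(1))\,n\,MV(X|Y^{(K)}).
$$
By (2.1), therefore,
$$
\mu\ge(\theta-o(1))\sqrt{N/45}.\tag{A.6}
$$

Let $f_r=F_r-\bar F$ be the value of $\delta$ on $D_r$. Then
$$
\delta^\top B^*\delta=\frac nN\sum_{r,r'}\Omega_{rr'}f_rf_{r'},\qquad\Omega_{rr'}=\frac Nn\sum_{i\in D_r,\ j\in D_{r'}}B_{ij}^* .
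$$
The function $w$ is Lipschitz. Hence, for each fixed $k$ and uniformly in $r$,
$$
\Omega_{r,r-k}\to\int_0^1\!\!\int_0^1w(k+u-u')\,du\,du'=\int w(v)\Lambda(v-k)\,dv=3^{-1/2}I\{k=0\}.
$$
Moreover, $|\Omega_{rr'}|\le C|\rho|^{|r-r'|/2}$. Thus the symmetric matrix with entries $\Omega_{rr'}-3^{-1/2}I\{r=r'\}$ has uniformly small absolute row sums, and so its operator norm is $o(1)$. It follows that
$$
\int\delta^\top B^*\delta\,d\bar F=(3^{-1/2}+o(1))\,\mu .
$$

In Lemma A.1 we have $d=0$ and $\nu\le C\mu$, so (A.6) implies $\|R\|_2=o(\mu)$. Therefore
$$
S_n=Z_n+(1+o_p(1))\,3^{-1/4}\,\mu\big/\sqrt{N/45}.
$$
The sequence of laws was arbitrary, so (A.6) gives the bound on the power. ∎

**Proof of Theorem 3.3.** For $L\to\infty$ with $L=o(n)$, the matrix $B=P_L$ has $\operatorname{tr}B=L$, $d\le CL/n$ and $L^{-1}\sum_{i\ne j}B_{ij}^2\to1$. Also $A=P_L\Pi$ is a projection, so $\int\delta^\top P_L\delta\,d\bar F=\nu$. By Lemmas A.1 and A.2, conditionally on the $Y_i$,
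$$
\frac{T(P_L)-L/6}{\sqrt{L/45}}=Z_n'+\frac{\nu+R}{\sqrt{L/45}},\qquad Z_n'\overset{d}{\longrightarrow}N(0,1).\tag{A.7}
$$
Under $H_0$, we have $\nu=0$ and $\|R\|_2\le C(1+L/\sqrt n)=o(\sqrt L)$. So the asymptotic level is $\alpha$.

*Part (i).* Keep the notation of the preceding proof, with $L=K=N$. The endpoints of the sets $D_r$ differ from those of the slices by $O_p(\sqrt n)=o_p(n/N)$, uniformly in $r$. Let $\delta'$ equal $f_r$ on slice $r$. Then
$$
\|\delta-P_N\delta\|^2\le\|\delta-\delta'\|^2\le o(n/N)\sum_r(f_r-f_{r+1})^2=o(1)\,\|\delta\|^2 .
$$
Hence $\nu=(1-o(1))\mu$. By (A.6) and $N=o(\sqrt n)$, we again have $\|R\|_2=o(\mu)$. So (A.7) gives $\liminf\beta_n\ge\Phi(\theta-z_\alpha)$.

For the converse, repeat the proof of Theorem 3.1 with $b=M=1$ and $\psi_1(y)=Ny$. Only the diagonal limit $\gamma_1'=1$ is needed. We get $\log\mathcal L_1\overset{d}{\to}N(-\tau^2/2,\tau^2)$ with $\tau^2=\theta'^2/(90\kappa_J)$, and Step 4 yields the bound $\Phi(\theta-z_\alpha)$.

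*Part (ii).* Use the alternatives of Step 1 with $b=2$, $J=1$ and the nonrandom signs $\zeta_{r1}=(-1)^r$. They lie in $\mathcal P_{K_l}(\theta)$ for large $n$. As in Step 1, we may take $Y$ uniform when computing the power.

Put $\omega(u)=(-1)^{\lceil u\rceil}$. Let $v\in\{\pm1\}^n$ list the values $\omega(\psi_l(Y_i))$ in increasing order of $Y_i$, and let $\eta_l=\|P_Lv\|^2/n$. Then $\delta(x)=\epsilon\lambda_1\sqrt2\sin(\pi x)\,\Pi v$, so
$$
\mu\le C\sqrt N,\qquad\nu\le(1+o(1))\,\theta'\eta_l\sqrt{N/45}.
$$
Since $L\sqrt N=o(n)$, Lemma A.1 gives $\|R\|_2\le C\sqrt\nu+o(\sqrt L)$. By (A.7), the conditional rejection probability is at most
$$
\Phi\big(\theta'\eta_l\sqrt{N/L}-z_\alpha\big)+o(1).\tag{A.8}
$$
As $\eta_l\le1$, this settles the case $c=\infty$.

Let $y_0=0$, and let $y_r$ be the largest $Y_i$ in slice $r$. Let $\bar v_r$ be the average of $\omega\circ\psi_l$ over $(y_{r-1},y_r)$. Given all the $y_r$, the other observations in slice $r$ are distributed as an independent uniform sample from this interval. So the slice mean of $v$ is within $C\sqrt{L/n}$ of $\bar v_r$ in $L^2$, and
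$$
\sqrt{\eta_l}=(1+o(1))\Big(\frac1L\sum_{r=1}^L\bar v_r^2\Big)^{1/2}+O_p\big(\sqrt{L/n}\big).
$$
By (A.1), $y_r-y_{r-1}=(1+o_p(1))/L$ and $y_r=r/L+o_p(1)$, uniformly in $r$.

If $c=0$, the alternation of $\omega$ gives $\max_r|\bar v_r|=O_p(L/N)$. Then $\eta_l\sqrt{N/L}=o_p(1)$, and (A.8) settles this case.

Now let $0<c<\infty$, and define the Lipschitz, $2$-periodic function
$$
\Xi(t)=\Big(c\int_t^{t+1/c}\omega(u)\,du\Big)^2,
$$
with mean $\bar\Xi$ over a period. The preceding estimates give
$$
\eta_l=\frac1L\sum_{r=1}^L\Xi\big(Ny_{r-1}+2l\,s(r/L)\big)+o_p(1).
$$
For each integer $a\ne0$, the $M$ vectors $\big(e^{2\pi\mathrm i\,al\,s(r/L)}\big)_{r\le L}$, $l=1,\dots,M$, are asymptotically orthonormal for the inner product normalized by $1/L$. Bessel's inequality therefore shows that, whatever the values of the $y_r$,
$$
\frac1M\sum_{l=1}^M\Big|\frac1L\sum_{r=1}^Le^{\pi\mathrm i\,a\{Ny_{r-1}+2l\,s(r/L)\}}\Big|^2\le\frac{1+o(1)}M .
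$$
Approximating $\Xi$ uniformly by a trigonometric polynomial, we conclude that
$$
\lim_{M\to\infty}\limsup_{n\to\infty}\frac1M\sum_{l=1}^ME|\eta_l-\bar\Xi|=0 .
$$
Average (A.8) over $l$, and let $n\to\infty$, $M\to\infty$ and $\theta'\downarrow\theta$ in turn. This gives
$$
\limsup_n\beta_n(\varphi_L^{MV})\le\Phi\big(\theta\,\bar\Xi/\sqrt c-z_\alpha\big).
$$

It remains to bound $\bar\Xi$. The autocorrelation of $\omega$ at lag $u$ is $1-2|u|$ for $|u|\le1$. So the mean square of its integral over an interval of length $\ell\le1$ is $\ell^2-2\ell^3/3$, which is at most $1/3$. For $c\ge1$ this gives $\bar\Xi=1-2/(3c)$. For $c<1$, the integral of $\omega$ over a full period vanishes, so the length $1/c$ may be replaced by its distance from $2\mathbb Z$. This gives $\bar\Xi\le c^2/3$. In both cases $\bar\Xi/\sqrt c\le e(c)$. ∎
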